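# The cost of not knowing the dimension in stochastic trace estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutually unbiased bases estimator of Fitzsimons, Osborne, Roberts and Fitzsimons estimates the trace of an $n\times n$ real symmetric matrix $A$ with variance at most $\mathrm{Tr}(A^2)$, using $\log_2(n(n+1))$ random bits when $n$ is a prime power. Unlike Hutchinson's estimator, it needs the dimension in advance. We determine the price of removing this requirement. Suppose that one complex probe, drawn independently of $A$, must extend entry by entry while meeting the same bit budget at every large length. The best possible worst case mean squared error is then $(\tfrac32-\sqrt2+o(1))\log_2(n)\,\mathrm{Tr}(A^2)$, even with biased or nonlinear post-processing. Error $O(\mathrm{Tr}(A^2))$ requires $2\log_2 n+\log_2\log_2 n-O(1)$ bits for infinitely many $n$. We match this bit count up to an additive constant, by the probabilistic method, with variance within a factor $1+\epsilon$ of Hutchinson's. A deterministic polynomial time generator achieves the same variance with $2\log_2 n+O(\log\log n)$ bits.

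## I. Introduction

Traces of matrices that can only be applied to vectors are needed in spline smoothing [1], Gaussian process training [2] and triangle counting [3]. They are usually estimated by averaging $x^TAx$ over random probes $x$, and estimators are compared by their variance, their number of queries and their consumption of random bits [4]. Query lower bounds with unlimited randomness were proved by Wimmer, Wu and Zhang [5]. Four-wise independent signs reduce the $n$ bits of Hutchinson's estimator to $O(\log n)$ [6]. Fitzsimons et al. [7] showed that, for prime power $n$, a vector drawn from a complete set of mutually unbiased bases (MUBs) costs $\log_2(n(n+1))$ bits and has variance

$$
\frac{n}{n+1}\mathrm{Tr}(A^2)-\frac1{n+1}\mathrm{Tr}(A)^2. \tag{1}
$$

One property is lost in this improvement. A Hutchinson or Gaussian probe can be lengthened without changing the entries already used. This matters when a graph gains vertices, a kernel matrix gains data, or an operator is truncated at increasing sizes [8]. A MUB vector is tied to one dimension, and zero padding helps only if a bound on the final size is known.

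Here we ask whether the guarantees of [7] can be retained by probes that extend indefinitely. They cannot. Either the worst case variance grows by a factor of order $\log n$, or $\log_2\log_2 n-O(1)$ further bits are needed infinitely often. Both bounds are sharp, and we find the leading constant in the first. The lower bounds allow any fixed number of non-adaptive probes and any measurable use of the products $Ax$.

We know of no earlier treatment of this question. Work on dynamic trace estimation [9] counts queries in a fixed dimension. A similar $\log\log n$ penalty for an unknown size occurs in approximate set membership [10]. The closest mathematical precedent is a theorem of Erdős on infinite Sidon sets.

Section II defines extensible probes and explains this connection. Section III states the results, which are proved in Sections III A to III C. Section IV considers triangle counting in a growing graph.

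## II. Extensible probes and Sidon sets

Let $\omega_1,\omega_2,\ldots$ be independent uniform signs, which we call bits. An *extensible probe* is an infinite sequence of real random variables, each a function of finitely many bits. For $k$ such probes $x^{(1)},\ldots,x^{(k)}$, let $R(n)$ be the least $r$ for which $\omega_1,\ldots,\omega_r$ determine the first $n$ entries of all $k$ probes. Thus bits are counted in the worst case.

For an $n\times n$ matrix the probes are truncated to length $n$. We measure an estimate $\hat t$ by

$$
V_n=\sup_{A\ne0}\frac{E\big[(\hat t-\mathrm{Tr}A)^2\big]}{\mathrm{Tr}(A^2)},
$$

where $A$ ranges over real symmetric $n\times n$ matrices. A single complex probe, as used in [7], is the case $k=2$, because $z=(x^{(1)}+\mathrm i x^{(2)})/\sqrt2$ gives $z^\dagger Az=\frac12\sum_i x^{(i)T}Ax^{(i)}$.

In odd prime dimension, the standard MUBs consist of the coordinate basis and the vectors with entries $n^{-1/2}e^{2\pi\mathrm i(aj^2+bj)/n}$. Their variance is small because the points $(j,j^2)$ form a Sidon set, meaning that no nonzero difference is repeated. When $n$ is a power of two, dropping the coordinate basis from a complete set leaves $n^2$ vectors with variance $\mathrm{Tr}(A^2)-\sum_jA_{jj}^2$ [11]. In these dimensions, exactly $2\log_2n$ fair bits give $V_n\le1$.

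A Sidon set of $n$ integers fits in an interval of length $(1+o(1))n^2$. Erdős proved that the $n$th term of an *infinite* Sidon sequence must exceed $cn^2\log n$ infinitely often [12]. The best constant is due to O'Bryant [13], who also notes that the argument can be read as taking a conditional expectation. The densest known sequences have $n$th term $n^{1+\sqrt2+o(1)}$ [14, 15].

Suppose that distinct, finitely supported vectors $v_j$ over $\mathbb F_2$ have each pair sum occurring at most $m$ times. For a uniform binary string $w$, the probe $x_j=(-1)^{v_j\cdot w}$ then has $V_n\le2m$. Our lower bound therefore contains a binary form of Erdős's theorem, and its proof adapts his idea of counting contributions from many scales. Our constructions show that, for general probes of bounded variance, his logarithm is the only obstruction. They make no claim about Sidon sets themselves.

## III. Trace estimators

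We consider three kinds of extensible estimator.

* **General estimator.** It receives $Ax^{(1)},\ldots,Ax^{(k)}$ and returns any measurable function of these vectors, of $n$ and of the bits. It may be biased, and bits used only in post-processing are free.
* **Block estimator.** Each probe is a concatenation of rows of Hadamard matrices, multiplied by signs from fixed tables.
* **Greedy estimator.** Each entry is a greedily chosen character of the bits, multiplied by an almost four-wise independent sign.

The last two are *sign estimators*: their entries are $\pm1$, they return $\frac1k\sum_ix^{(i)T}Ax^{(i)}$, and they are unbiased for every $n$ and $A$. Throughout, $k\ge1$ is fixed and

$$\gamma=3-2\sqrt2 .$$

| Estimator | Extensible | $V_n$ | Random bits |
|---|---|---|---|
| MUBs, prime power $n$ [7] | no | $n/(n+1)$ | $\log_2(n(n+1))$ |
| Hutchinson, two sign vectors | yes | $1$ | $2n$ |
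| Block, Theorem 1 | yes | $(\gamma/2+o(1))\log_2n$ | $\lceil\log_2(n(n+1))\rceil$ |
| Block, Theorem 2 | yes | at most $1+\epsilon$ | $2\log_2n+\log_2\log_2n+O(1)$ |
| Greedy, Theorem 3 | yes | at most $1+\epsilon$ | $2\log_2n+O(\log\log n)$ |

*Table I. Estimators using one complex query ($k=2$), for fixed $\epsilon>0$ and large $n$.*

**Theorem 1.** Every general estimator with $R(n)\le\lceil\log_2(n(n+1))\rceil$ for all large $n$ satisfies

$$V_n\ge\left(\frac\gamma k-o(1)\right)\log_2n .$$

There is a sign estimator within the same budget with $V_n=(\gamma/k+o(1))\log_2n$.

**Theorem 2.** Write $\kappa=\limsup_{n\to\infty} 2^{R(n)}/(n^2\log_2n)$.

(a) If a general estimator has $V_n\le V$ for all $n$, where $0<V<\infty$, then

$$\kappa V\ge\frac{4\gamma\ln2}{k}.$$

In particular, $R(n)\ge2\log_2n+\log_2\log_2n-\log_2(kV)-O(1)$ for infinitely many $n$.

(b) For each $\epsilon>0$ there is a sign estimator with $R(n)\le2\log_2n+\log_2\log_2n+O_{k,\epsilon}(1)$ such that every real symmetric $A$, of any size, satisfies

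$$
\mathrm{Var}(\hat t)\le(1+\epsilon)\,\frac2k\Big(\mathrm{Tr}(A^2)-\sum_jA_{jj}^2\Big). \tag{2}
$$

(c) The constant in (a) is sharp for large $V$. For each $\epsilon>0$, some sign estimator has $V=\sup_nV_n<\infty$ and $\kappa V\le(1+\epsilon)(4\gamma\ln2)/k$.

**Theorem 3.** For each fixed $\epsilon>0$ there is a sign estimator satisfying (2) with $R(n)\le2\log_2n+O_{k,\epsilon}(\log\log n)$, whose first $n$ entries are computed from the bits deterministically in time polynomial in $n$.

The right side of (2) is $1+\epsilon$ times the variance of $k$ independent Hutchinson probes. For $k=2$ it is at most $(1+\epsilon)(1+1/n)$ times (1) on every matrix, since $\sum_jA_{jj}^2\ge\mathrm{Tr}(A)^2/n$.

For estimators linear in $A$, the lower bounds hold on positive semi-definite matrices with a loss of at most a factor of two. To see this, split $A=A_+-A_-$ into its positive and negative parts and use $\|A_+\|_F+\|A_-\|_F\le\sqrt2\|A\|_F$.

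In the proofs, $E_t$ is conditional expectation given the first $t$ bits, and $\|F\|_2=(EF^2)^{1/2}$ for a random variable $F$.

### A. Analysis of the general estimator

We first reduce to linear estimators by a standard Gaussian prior argument.

**Lemma 1.** If $V_n<V<\infty$, there is a random symmetric matrix $M$, determined by the first $R(n)$ bits, such that

1. $u^TMu=0$ whenever $u$ is orthogonal to the $k$ truncated probes;
2. $\|\mathrm{Tr}((M-I)A)\|_2^2\le V\,\mathrm{Tr}(A^2)$ for every symmetric $A$.

*Proof.* Let $\mathcal M$ be the finite dimensional space of random matrices $\sum_i(x^{(i)}y_i^T+y_ix^{(i)T})$, where the $y_i\in\mathbb R^n$ are functions of the first $R(n)$ bits. All its members have the first property.

Draw $A$, independently of the bits, from a centred Gaussian distribution on symmetric matrices whose covariance operator $\Sigma$ has trace one. The given estimator has mean squared error at most $V_n$. The conditional mean of $\mathrm{Tr}A$, given the bits and the products $Ax^{(i)}$, does at least as well. This conditional mean is linear in the products, so it equals $\mathrm{Tr}(MA)$ for some $M\in\mathcal M$.

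Hence $f(M,\Sigma)=E\langle M-I,\Sigma(M-I)\rangle$ satisfies $\inf_Mf\le V_n$ for each $\Sigma$. The function $f$ is continuous, convex in $M$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem [16] gives one $M$ with $f(M,\Sigma)\le V$ for all $\Sigma$. Taking $\Sigma$ of rank one gives the second property. ∎

Both lower bounds come from the next inequality.

**Lemma 2.** Let $V_n<\infty$, let $t\ge0$ be an integer, and let $J$ be a finite set of integers $r\ge t$. If integers $1\le p_r\le n$ satisfy $R(p_r)\le r$ for $r\in J$, then

$$
\left(\frac\gamma k\sum_{r\in J}\frac{\big(p_r-\sqrt{V_np_r}\big)_+^2}{2^r}\right)^{1/2}\le\sqrt{V_n}+\sqrt{\frac n{2^t}} . \tag{3}
$$

*Proof.* Take $V>V_n$ and $M$ from Lemma 1, and put $Q=E_tM$. We bound $E\|Q\|_F^2$ from both sides.

The linear map $A\mapsto\mathrm{Tr}((Q-I)A)$ has norm at most $\sqrt V$, by Jensen's inequality. Its values are functions of $t$ bits, so its rank is at most $2^t$. Its squared Hilbert–Schmidt norm, which equals $E\|Q-I\|_F^2$, is therefore at most $2^tV$. Thus

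$$
\big(E\|Q\|_F^2\big)^{1/2}\le\sqrt{2^tV}+\sqrt n. \tag{4}
$$

Now fix the first $t$ bits. As the other bits vary, at most $q_r=k2^{r-t}$ vectors occur as the first $p_r$ entries of a probe. Any $u\in\mathbb R^{p_r}$ orthogonal to all of them satisfies $u^TQu=0$ after padding with zeros. The leading $p_r\times p_r$ block of $Q$ therefore has at most $q_r$ positive eigenvalues. By Cauchy interlacing, its trace is at most $\sum_{i\le q_r}\lambda_i(Q)_+$. Here eigenvalues are listed in decreasing order, and terms with $i>n$ are zero.

The expected trace of this block is at least $p_r-\sqrt{Vp_r}$, by Lemma 1 applied to the projector onto the first $p_r$ coordinates. Define the sequence $\lambda$ by $\lambda_i=E[\lambda_i(Q)_+]$. Let $e_r$ be the unit vector whose first $q_r$ entries equal $q_r^{-1/2}$. We have shown that

$$
\langle\lambda,e_r\rangle^2\ge\frac{2^t}{k}\cdot\frac{(p_r-\sqrt{Vp_r})_+^2}{2^r}.
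$$

The Gram matrix $\langle e_r,e_s\rangle=2^{-|r-s|/2}$ has row sums at most $3+2\sqrt2=1/\gamma$. Consequently

$$
\gamma\sum_{r\in J}\langle\lambda,e_r\rangle^2\le\sum_i\lambda_i^2\le E\|Q\|_F^2 .
$$

Combine this with (4) and let $V$ decrease to $V_n$. ∎

*Lower bound in Theorem 1.* We need only consider $n$ with $V_n\le\log_2n$. Take $t=\lceil\log_2n\rceil$, $J=\{t,\ldots,\lfloor2\log_2n\rfloor\}$ and $p_r=\lfloor2^{r/2}\rfloor-1$. Since $p_r(p_r+1)\le2^r$, the budget gives $R(p_r)\le r$ for large $n$. The sum in (3) has $\log_2n+O(1)$ terms, each uniformly $1-o(1)$. The right side is at most $\sqrt{V_n}+1$, and the bound follows. ∎

*Proof of Theorem 2(a).* We may assume $\kappa<\infty$. Choose $\theta>0$ with $\theta\kappa<4$, and put $p_r=\lfloor\sqrt{\theta2^r/r}\rfloor$. For large $r$,

$$
2^{R(p_r)}\le(\kappa+o(1))\,p_r^2\log_2p_r\le(\kappa+o(1))\,\theta\,2^{r-1}<2^{r+1},
$$

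so $R(p_r)\le r$. Apply (3) with $J=\{t,\ldots,2t\}$ and $n=p_{2t}$. As $t\to\infty$, the sum tends to $\theta\ln2$ and $n/2^t\to0$. Hence $V\ge(\gamma\theta\ln2)/k$ for every such $\theta$, which proves the claim. ∎

### B. Analysis of the block estimator

We use two published estimates. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change between occurrences.

* **Random matrix norm** [17, Theorem 5.39]. Let $T$ be an $N\times P$ matrix with independent centred entries of variance one, each satisfying $Ee^{sT_{ij}}\le e^{s^2/2}$ for all real $s$. Then $\|T\|\le\sqrt N+C\sqrt P$ except with probability at most $2e^{-c_0P}$.
* **Matrix Chernoff bound** [18, Theorem 1.1]. Let independent $q\times q$ matrices satisfy $0\preceq S_i\preceq\delta I$ and $\sum_iES_i=I$. For $\Lambda\ge1$, we have $\|\sum_iS_i\|\le\Lambda$ except with probability at most $q\exp[-(\Lambda\ln\Lambda-\Lambda+1)/\delta]$.

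**Construction.** Fix integers $g\ge1$ and $r_0\ge2^g$, with $r_0$ sufficiently large in terms of $k$. The index $r$ now runs over $r_0,r_0+g,r_0+2g,\ldots$. Choose increasing integers $n_r$ and set $n_{r_0-g}=0$. The block $B_r=\{n_{r-g}+1,\ldots,n_r\}$ will use the first $r$ bits. We assume that its size $d_r$ satisfies

$$
2^{r/2}/r\le d_r\le n_r\le2^{r/2}. \tag{5}
$$

Let $D=2^m$ be the least power of two with $D\ge d_r$. Split the first $r-1$ bits into consecutive strings $a,b,c$ of lengths $\tau_r,m,h_r$, where

$$
h_r=\lceil4\log_2r\rceil,\qquad \tau_r=r-1-m-h_r=r/2+O(\log r).
$$

Regard $b$ as an element of $\mathbb F_2^m$, and give the indices $j\in B_r$ distinct labels $\ell_j\in\mathbb F_2^m$. For a fixed table of signs $\sigma$, set

$$
x_j^{(i)}=\omega_r\,(-1)^{\ell_j\cdot b}\,\sigma_j^{(i)}(a,c). \tag{6}
$$

Within one block this is a randomly signed Hadamard row, as in the mixed unit vector estimator of [4]. The order in which the bits are used controls the interaction between blocks.

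Two entries of a probe in the same block are orthogonal, by averaging over $b$. Entries in different blocks are orthogonal, by averaging over the last bit of the later block. The estimator is therefore unbiased for every table. After padding $A$ with zeros, its error is $\sum_r(F_r+G_r)$, where

$$
F_r=\frac2k\sum_i\sum_{\substack{j<j'\\ j,j'\in B_r}}A_{jj'}x_j^{(i)}x_{j'}^{(i)},\qquad
G_r=\frac2k\sum_i\sum_{\substack{j\le n_{r-g}\\ j'\in B_r}}A_{jj'}x_j^{(i)}x_{j'}^{(i)} .
$$

Let $\alpha_r^2$ and $\beta_r^2$ be the sums of $2A_{jj'}^2$ over the pairs appearing in $F_r$ and $G_r$ respectively. Then $\sum_r(\alpha_r^2+\beta_r^2)=\|A'\|_F^2$, where $A'$ is $A$ with its diagonal set to zero. Finally, define $\mu_r$ and $\Lambda_r\ge1$ by

$$
\mu_r=\frac{d_r^2}{2^{r-1}},\qquad \Lambda_r\ln\Lambda_r-\Lambda_r+1=\frac{4r\,n_r^2}{2^r}.
$$

**Lemma 3.** The labels and tables can be fixed so that, for all $A$, all $r$ and all $0\le s\le h_r$,

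$$
\|E_{r-1-s}F_r\|_2\le\big(\sqrt{\mu_r/k}+C2^{-s/2}\big)\alpha_r, \tag{7}
$$

$$
\|F_r\|_2\le\big(\sqrt2+C\sqrt{\mu_r}\big)\alpha_r,\qquad \|G_r\|_2\le\sqrt{2\Lambda_r}\,\beta_r. \tag{8}
$$

*Proof.* Suppose the earlier blocks have been fixed. We first choose labels such that each nonzero $u\in\mathbb F_2^m$ is the sum of at most

$$P=\lceil d_r^2/(2D)+3D^{2/3}\rceil$$

unordered pairs of labels. Retain each element of $\mathbb F_2^m$ independently with probability $p=\min(1,d_r/D+D^{-1/3})$. The number of retained pairs with sum $u$ is binomial with parameters $D/2$ and $p^2$. By Hoeffding's inequality, except with probability at most $De^{-2D^{1/3}}$, all these counts are at most $P$ and at least $d_r$ elements are retained. Fix such an outcome and discard any surplus.

Now draw the table for $B_r$ uniformly at random. Write $c=(c',c'')$, where $c''$ consists of the last $s$ bits. Let $T_{u,s}$ have rows indexed by the $N_s=2^{r-1-s}/D$ values of $(a,c')$, and columns indexed by the pairs $\{j,j'\}$ with $\ell_j+\ell_{j'}=u$. Its entries are

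$$
(k2^s)^{-1/2}\sum_{i,c''}\sigma_j^{(i)}(a,c',c'')\,\sigma_{j'}^{(i)}(a,c',c'').
$$

Pairs with the same sum are disjoint, so these entries are independent normalised sums of signs. Add independent columns, if necessary, to reach $P$ columns, and apply the norm estimate to the matrix and its transpose. Both $P$ and $N_s$ exceed $2^{r/3}$ for large $r$. Thus, with probability $1-o(1)$, all $u$ and $s$ satisfy

$$
\|T_{u,s}\|\le\min\big(\sqrt P+C\sqrt{N_s},\ \sqrt{N_s}+C\sqrt P\big). \tag{9}
$$

Let $A_u$ be the vector of entries $A_{jj'}$ indexed by the pairs with sum $u$. Then

$$
E_{r-1-s}F_r=\frac2{\sqrt{k2^s}}\sum_{u\ne0}(-1)^{u\cdot b}\,(T_{u,s}A_u)_{(a,c')} .
$$

Orthogonality of the characters of $b$ gives

$$
\|E_{r-1-s}F_r\|_2^2\le\frac{2D}{k2^{r-1}}\,\alpha_r^2\max_u\|T_{u,s}\|^2 .
$$

We have $2DP/2^{r-1}=\mu_r(1+O(D^{-1/3}))$ and $2DN_s/2^{r-1}=2^{1-s}$. Also $\mu_r\le2$, and $D^{-1/3}\le2^{-h_r/2}$ for large $r$. The first bound in (9) therefore gives (7). The second, with $s=0$, gives the bound on $F_r$ in (8).

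For $G_r$ there is nothing to prove when $r=r_0$. Otherwise fix a probe, and write $v$ for its earlier entries and $y$ for its entries in $B_r$. Averaging over the bits,

$$
E[vv^T\otimes yy^T]=\sum_{a,c}S_{a,c},\qquad S_{a,c}=2^{1-r}\sum_b vv^T\otimes yy^T .
$$

As functions of the random table, the $S_{a,c}$ are independent. Their means sum to $E[vv^T]\otimes I=I$. Since $vv^T\preceq n_rI$ and $\sum_byy^T=DI$, each has norm at most $2^{1-r}n_rD\le4n_r^2/2^r$. Their dimension is at most $2^r$.

By the Chernoff bound, $\|E[vv^T\otimes yy^T]\|\le\Lambda_r$ for all $k$ probes, except with probability at most $k(2/e)^r$. In that event, $E[(v^TYy)^2]\le\Lambda_r\|Y\|_F^2$ for every matrix $Y$. The triangle inequality over the probes gives the bound on $G_r$.

For large $r$ the total failure probability is below one. Fix a successful table and proceed to the next block. ∎

It remains to add the blocks. For a matrix of size $n$, let $\rho$ be the first block index with $n_\rho\ge n$, and put

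$$
W=\max_t\sum_{r\le\rho:\ \tau_r<t<r}\mu_r,\qquad K=\max_{r\le\rho}h_r^2\sqrt{\mu_r},\qquad \Lambda=\max_{r\le\rho}\Lambda_r .
$$

**Lemma 4.** The block estimator satisfies

$$
\|\hat t-\mathrm{Tr}A\|_2\le\Big(\sqrt{W/k}+\sqrt{2\Lambda}+CK+C2^{-g/2}\Big)\|A'\|_F. \tag{10}
$$

*Proof.* The operators $\Delta_t=E_t-E_{t-1}$ are mutually orthogonal projections. Call the range of $\Delta_t$ layer $t$. Decompose

$$
F_r+G_r=H_r+\sum_{s=g-1}^{h_r-1}\Delta_{r-1-s}F_r+L_r,
$$

where $H_r=G_r+F_r-E_{r-g}F_r$ and $L_r=E_{r-1-h_r}F_r$.

The term $H_r$ lies in layers $r-g+1,\ldots,r$, so different $H_r$ are orthogonal. Moreover, $G_r$ lies in layer $r$, while $F_r$ does not depend on $\omega_r$. Hence $\|H_r\|_2^2\le\|G_r\|_2^2+\|F_r\|_2^2$, and (8) gives

$$\Big\|\sum_rH_r\Big\|_2\le(\sqrt{2\Lambda}+CK)\|A'\|_F .$$

For fixed $s$, the middle terms lie in distinct layers. They occur only when $h_r\ge s+1$, in which case $\sqrt{\mu_r}\le K/(s+1)^2$. By (7), their sum has norm at most $\big(K(s+1)^{-2}+C2^{-s/2}\big)\|A'\|_F$. Summing over $s\ge g-1$ gives at most $C(K+2^{-g/2})\|A'\|_F$.

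Finally, $E_{\tau_r}F_r=0$ by averaging over $b$, so $L_r$ lies in layers $\tau_r<t<r$. By (7), $\|L_r\|_2\le\nu_r\alpha_r$ with $\nu_r=\sqrt{\mu_r/k}+Cr^{-2}$. The Cauchy–Schwarz inequality in each layer gives

$$
\Big\|\sum_rL_r\Big\|_2^2\le\sum_t\Big(\sum_{r\le\rho:\ \tau_r<t<r}\nu_r^2\Big)\sum_r\frac{\|\Delta_tL_r\|_2^2}{\nu_r^2}
\le\Big(\sqrt{W/k}+\frac C{r_0}\Big)^2\sum_r\alpha_r^2 .
$$

Since $r_0\ge2^g$, the three estimates add up to (10). ∎

*Upper bound in Theorem 1.* Take $g=1$ and $n_r=\lfloor2^{r/2}\rfloor$. Then (5) holds, and $R(n)\le\rho=\lceil2\log_2n\rceil$ for large $n$. We have

$$\mu_r\longrightarrow2(1-2^{-1/2})^2=\gamma .$$

The indices in any sum defining $W$ satisfy $t<r\le\min(\rho,2t+O(\log\rho))$. There are at most $\rho/2+O(\log\rho)$ of them, so $W\le(\gamma+o(1))\log_2n$. Also $K=O(\log^2\rho)$ and $\Lambda=O(\rho/\log\rho)$. The other terms in the bracket in (10) are therefore $o(\sqrt{\log n})$. ∎

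*Proof of Theorem 2(b) and (c).* Fix $g$ and $\theta>0$, and take $n_r=\lfloor\sqrt{\theta2^r/r}\rfloor$. For large $r_0$, condition (5) holds and

$$R(n)\le2\log_2n+\log_2\log_2n+O_{g,\theta,r_0}(1).$$

We have $\mu_r\le2\theta/r$ and $\Lambda\ln\Lambda-\Lambda+1\le4\theta$. As $r_0\to\infty$, we have $K\to0$, and the indices in any sum defining $W$ lie in an interval $[r_1,(2+o(1))r_1]$ with $r_1\ge r_0$. Their reciprocals sum to at most $\ln2+o(1)$. These estimates are uniform in $n$.

For (b), first let $k=1$. Choose $g$ large, $\theta$ small, and then $r_0$ large. Then $W\le2\theta$ and $\Lambda$ is close to one, so the bracket in (10) is at most $\sqrt{2(1+\epsilon)}$. This proves (2).

For general $k$, split this one probe into $k$ by setting $x_j^{(i)}=x_{k(j-1)+i}$. The estimate becomes $x^T(A\otimes I_k)x/k$. It satisfies (2) and uses the first $kn$ entries of $x$, which costs $O_k(1)$ more bits in the bound on $R$.

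For (c), take $g=1$ and $\theta$ large. If $n_{r-1}<n\le n_r$, then $R(n)\le r$ and $n^2\log_2n\ge(1-o(1))\theta2^r/4$. Hence $\kappa\le4/\theta$. Apart from the first block, whose contribution to $W$ vanishes as $r_0\to\infty$, we have $\mu_r=(\gamma+o(1))\theta/r$. So for large $r_0$,

$$W\le\gamma\theta\ln2+1,\qquad K\le1,\qquad \Lambda=O(\theta/\log\theta).$$

By (10), $\sup_nV_n\le(1+o(1))(\gamma\theta\ln2)/k$ as $\theta\to\infty$, as required. ∎

### C. Analysis of the greedy estimator

We now prove Theorem 3. By the splitting just described, it suffices to treat $k=1$.

The first ingredient is a sequence in which few pair sums coincide. We obtain it by a greedy potential argument, in the spirit of the derandomised additive bases of [19]. Let $U_j=\mathbb F_2^{\lceil2\log_2j\rceil+1}$, with these spaces nested by zero padding. Given distinct $v_1,\ldots,v_j$, let $m_j(u)$ count the unordered pairs with sum $u$, and define

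$$\Phi_j=\sum_u\big(2^{m_j(u)}-1\big).$$

Choose each $v_j\in U_j\setminus\{v_1,\ldots,v_{j-1}\}$ to minimise $\Phi_j$. A candidate $v$ increases the potential by

$$j-1+\sum_{i<j}\big(2^{m_{j-1}(v+v_i)}-1\big).$$

Over all $v\in U_j$, the last sum totals $(j-1)\Phi_{j-1}$. There are at least $j^2$ candidates, so $\Phi_j\le(1+1/j)\Phi_{j-1}+j$. Induction gives $\Phi_j\le j^2$, and hence

$$m_j(u)\le3\log_2j\qquad(j\ge2). \tag{11}$$

The second ingredient suppresses the remaining coincidences. By [20, 21], $O(\log\log N+\log(1/\eta))$ bits suffice to generate $N$ signs such that every product of between one and four distinct signs has expectation at most $\eta$ in absolute value. Each sign is computable in time polynomial in $\log(N/\eta)$.

Put $N_0=0$ and $N_i=2^{2^{2^i}}$ for $i\ge1$. On each range $N_{i-1}<j\le N_i$, use an independent family $\phi_j$ of this kind, with

$$\eta_i=\frac{\epsilon\,2^{-i}}{3\log_2N_i}.$$

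With an independent uniform binary string $w$, define

$$x_j=(-1)^{v_j\cdot w}\phi_j ,$$

reading bits in the order in which they are first needed.

Range $i$ costs $O_\epsilon(2^i)$ bits. If $n$ lies in range $i\ge2$, then $\log_2N_i\le(\log_2n)^2$ and $2^i\le2\log_2\log_2n$. Hence $R(n)\le2\log_2n+O_\epsilon(\log\log n)$. The vectors $v_1,\ldots,v_n$ are found by exhaustive search in polynomial time. They do not depend on the bits, and once they are stored each probe takes time $n(\log n)^{O(1)}$.

The estimator is unbiased because the $v_j$ are distinct. For its variance, consider the Gram matrix of the products $x_jx_{j'}$ with $j<j'$, which has unit diagonal. An off-diagonal entry vanishes unless the two pairs have the same sum $v_j+v_{j'}$, and such pairs are disjoint.

Fix a row. By (11), at most $3\log_2N_i$ of its nonzero off-diagonal entries come from a pair whose larger index lies in range $i$. Each is at most $\eta_i$ in absolute value, since the expectation of the four signs $\phi$ factorises over the ranges. The absolute off-diagonal row sum is therefore at most $\sum_i\epsilon2^{-i}=\epsilon$. The Gram matrix has norm at most $1+\epsilon$, and

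$$\mathrm{Var}(x^TAx)\le4(1+\epsilon)\sum_{j<j'}A_{jj'}^2,$$

which is (2). ∎

## IV. Example application

Consider the triangle counting task of [3, 7] for a graph that grows independently of the random bits, with no known bound on its size. If $A$ is the current adjacency matrix, the number of triangles is $\mathrm{Tr}(A^3)/6$. One complex probe $z$ from Theorem 2(b) or Theorem 3 gives the unbiased estimate $z^\dagger A^3z/6$ at every stage, using a number of bits governed by the current size.

Let $A_1$ and $A_2$ be the adjacency matrices at two stages, with the smaller padded by zeros. Since the same probe serves both, (2) shows that the estimated number of new triangles has variance at most

$$\frac{1+\epsilon}{36}\,\big\|A_2^3-A_1^3\big\|_F^2 .$$

If an independent MUB vector were drawn for the new dimension, the variances of the two full estimates would add, however small the change in the graph.

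Our bit counts are asymptotic. We have not optimised their additive constants or run numerical experiments, and the tables of Section III B are shown to exist by the probabilistic method. We leave open whether (2) can hold with $\epsilon=0$ using $(2+o(1))\log_2n$ bits.

## References

[1] M. F. Hutchinson, Commun. Stat. Simul. Comput. **18**, 1059 (1989).

[2] M. L. Stein, J. Chen and M. Anitescu, Ann. Appl. Stat. **7**, 1162 (2013).

[3] H. Avron, in *Workshop on Large-scale Data Mining: Theory and Applications* (2010).

[4] H. Avron and S. Toledo, J. ACM **58**, 8 (2011).

[5] K. Wimmer, Y. Wu and P. Zhang, *Optimal query complexity for estimating the trace of a matrix*, arXiv:1405.7112.

[6] N. Alon, Y. Matias and M. Szegedy, J. Comput. Syst. Sci. **58**, 137 (1999).

[7] J. K. Fitzsimons, M. A. Osborne, S. J. Roberts and J. F. Fitzsimons, *Improved stochastic trace estimation using mutually unbiased bases*, arXiv:1608.00117.

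[8] Z. Bujanović, L. Grubišić, D. Kressner and H. Olić, *Stochastic trace estimation for positive trace-class operators*, arXiv:2608.28135.

[9] P. Dharangutte and C. Musco, *Dynamic trace estimation*, arXiv:2110.13752.

[10] R. Pagh, G. Segev and U. Wieder, *How to approximate a set without knowing its size in advance*, FOCS (2013).

[11] *A note on improved stochastic trace estimation for fermionic string fluctuations*, arXiv:2112.12045.

[12] H. Halberstam and K. F. Roth, *Sequences* (Clarendon Press, 1966).

[13] K. O'Bryant, *On the thickness of infinite generalized Sidon sets, I*, arXiv:2606.28651.

[14] I. Z. Ruzsa, J. Number Theory **68**, 63 (1998).

[15] J. Cilleruelo, *Infinite Sidon sequences*, arXiv:1209.0326.

[16] M. Sion, Pacific J. Math. **8**, 171 (1958).

[17] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

[18] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

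[19] M. N. Kolountzakis, Discrete Math. **145**, 307 (1995).

[20] J. Naor and M. Naor, SIAM J. Comput. **22**, 838 (1993).

[21] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Random Struct. Algorithms **3**, 289 (1992).
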